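\documentclass[acmsmall,screen,nonacm]{acmart}
\setcopyright{none}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Frac}{\operatorname{Frac}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\td}{\tilde{d}}
\newcommand{\ud}{\mathbf{d}}
\newcommand{\op}[1]{\textcolor{magenta}{\mathsf{#1}}}
\newcommand{\ret}[1]{\lfloor #1\rfloor}

\begin{document}

\title[Hidden Objectives of Reverse Handlers]{Hidden Objectives of Reverse Handlers: \\ A Liouville Theorem for Programs with Uninterpreted Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reverse handlers let a programmer replace the derivative of a layer by an arbitrary backward computation.
The resulting update need not be the gradient of the stated loss, but it may be the gradient of another, hidden objective.
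We study loop-free programs built from polynomial arithmetic, uninterpreted smooth functions, and arbitrarily nested reverse derivatives and reverse handlers.
If the update is a Euclidean gradient under every interpretation, then under a generic interpretation its objective is a handler-free term plus finitely many antiderivatives of one-variable terms, each applied to a scalar term.
Otherwise, under a generic interpretation, some polynomial regularizer gives the continuous-time training flow an attracting cycle.
For rational coefficients, the alternative is decidable and the objective is computable.
The proof determines the first de Rham cohomology of the algebra of nested function calls, using a L\"uroth-type theorem for programs.
A weaker, local normal form holds in the presence of fixed partial smooth primitives such as rounding.
\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about training neural networks assumes that the parameters follow the gradient of an objective.
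Practical rules often give up this guarantee.
The straight-through estimator (STE) \cite{BLC}, stop-gradient operations and feedback alignment \cite{FA} all (1) run a network forwards and (2) propagate something other than its derivative backwards.
Sanada, Hoshino, Hirai and Katsumata \cite{SHHK} made this practice into a language construct, the \emph{reverse handler}.
Their semantics says what a handled program computes.
In this paper, we ask what it optimizes.

This question has been studied one rule at a time.
In general there is no objective for temporal-difference learning \cite{Barnard}, surrogate gradients \cite{GZ}, or stop-gradient self-supervised learning \cite{PTHA}.
Other rules do have an objective, different from the loss in the program text.
Examples are a neuron trained without the derivative of its activation \cite{AHW}, temporal-difference learning for reversible policies \cite{Ollivier}, and some forms of federated averaging \cite{CR}.

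Our main result is that hidden objectives which do not depend on special properties of the layers have only one possible shape.
Consider a loop-free program built from polynomial arithmetic and uninterpreted smooth functions.
If its update is a Euclidean gradient however these functions are interpreted, then for generic interpretations it is the gradient of
\begin{equation}\label{eq:main}
  S(x)+\sum_{k=1}^{s}\int_0^{u_k(x)} h_k(t)\,dt ,
\end{equation}
where $S$, $u_k$ and $h_k$ are handler-free terms and $h_k$ does not mention the parameters $x$.
Each integral is thus a single new scalar activation function.
Nested handlers, higher derivatives and nonlinear backward clauses produce nothing else.
The statement resembles Liouville's theorem on integration in finite terms \cite{Rosenlicht}, with the integrals in place of logarithms.

The usual potential $\int_0^1 v(tx)\cdot x\,dt$ of an update $v$ does not give \eqref{eq:main}, since it runs the whole program at a continuum of parameter vectors.
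There are three obstacles.

\paragraph{Challenge 1}
Layers are called at points computed by other layers, whereas the classical variational complex \cite{Olver} concerns functions evaluated at the independent variables.
We organize the calls into a \emph{tower} and remove them one at a time.
A call whose argument moves in at least two dimensions never contributes an integral.

\paragraph{Challenge 2}
The remaining calls leave functions with parallel gradients.
These must be written as one-variable terms in a common scalar $u$, which need not be the argument of any call.
We prove a L\"uroth-type theorem that supplies $u$.

\paragraph{Challenge 3}
Removing a call divides by minors of a Jacobian, but the objective should be defined for all parameter values.
We show that all denominators involving the parameters can be cancelled.

\medskip
For the class of programs above, our contributions are as follows.
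\begin{enumerate}
\item We prove the L\"uroth-type theorem (Theorem~\ref{thm:luroth}) and determine all closed one-forms modulo exact ones (Theorem~\ref{thm:H1}). This gives both \eqref{eq:main} and the sense in which its integrals are unique.
\item We obtain a dichotomy (Theorem~\ref{thm:main}). Either the objective is generically of the form \eqref{eq:main}, or generically some polynomial regularizer makes the training flow cycle. For rational coefficients, one can decide which holds and compute the objective.
\item We classify the derivative-free programs that are gradients under every interpretation, and give a syntactic obstruction for stopped gradients (\S\ref{subsec:cor}).
\item We extend a weaker form of \eqref{eq:main}, local and valid at generic points, to arbitrary fixed partial smooth primitives (Theorem~\ref{thm:local}).
\end{enumerate}
Proofs are collected in the appendices.

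\section{Overview}

\subsection{A Straight-Through Neuron}\label{subsec:neuron}
We use the notation of \cite{SHHK}. Let $x\in\R^n$ be stored at a location $\ell$, and consider
\[
  \mathtt{let}\ z\Leftarrow\op{FC}[\ell](a)\ \mathtt{in}\ \op{Layer}(z).
\]
Handle the fully connected layer $\op{FC}[\ell]$ by ordinary backpropagation, with squared loss, target $b$ and learning rate $1$.
Handle $\op{Layer}$ by the STE clause
\[
  \bigl(z\mapsto\ret{\langle\sigma(z),0\rangle}\ \big|\ y,w\mapsto\ret{y}\bigr).
\]
One run replaces $x$ by $x-v(x)$, where $v(x)=(\sigma(a\cdot x)-b)\,a$.
The gradient of the squared loss would contain a further factor $\sigma'$.
Nevertheless, for every $\sigma$,
\[
  v(x)=\nabla\Bigl(-b\,(a\cdot x)+\int_0^{a\cdot x}\sigma(t)\,dt\Bigr).
\]
This is the matching loss of Auer, Herbster and Warmuth \cite{AHW}.

\subsection{Wide Calls vs Narrow Calls}
The following picture motivates the proofs but is not used in them.
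If $v=\nabla U$, then $U(x)-U(0)$ is the integral of $v$ along any path from $0$ to $x$.
Perturb a layer inside a small ball, away from the points where the layer is called at the two ends of the path.
If the argument of a call moves in two or more dimensions, we expect to be able to steer the path around the ball.
Then $U(x)-U(0)$ does not notice the perturbation, so it depends only on data at the ends.
Such a call is \emph{wide}.
If the argument moves along a curve, the ball may be unavoidable, and $U$ can accumulate the values of the layer along that curve.
Such a call is \emph{narrow}.
The call $\sigma(a\cdot x)$ is narrow.

\section{Syntax}\label{sec:syntax}

We work in the language of \cite{SHHK}, which has no loops or recursion, with finitely many operation symbols.

\begin{definition}[free signatures]
Let $\Phi$ be a finite set of \emph{free symbols} $\phi$, each with an arity $m_\phi\ge0$ and a scalar result.
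The \emph{free signature} consists of the real polynomial maps, the symbols in $\Phi$, and their iterated reverse derivatives.
An \emph{interpretation} is an element $I$ of $\Int=\prod_{\phi}C^\infty(\R^{m_\phi})$.
We give $\Int$ the topology of locally uniform convergence of all derivatives.
\emph{Generic} means ``on a dense open set''.
\end{definition}

A vector-valued layer is a tuple of free symbols.
Symbols of arity $0$ represent data and hyperparameters.

\begin{definition}[expressions]
\emph{Expressions} in $x=(x_1,\dots,x_n)$ are given by
\[
  e ::= x_i \mid a \mid e+e \mid e\,e \mid \phi_\alpha(e_1,\dots,e_{m_\phi})
  \qquad(a\in\R,\ \phi\in\Phi,\ \alpha\in\N^{m_\phi}).
\]
Reading $\phi_\alpha$ as $\partial^\alpha I(\phi)$ defines $e^I\in C^\infty(\R^n)$.
An expression without variables is \emph{closed}.
\end{definition}

Every expression can be written as a handler-free term.

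\begin{definition}[training programs]
A \emph{training program} is a closed command whose denotation contains no operations other than $\op{Get}[\ell]$ and $\op{Put}[\ell]$.
Let $x\in\R^n$ list the contents of these locations.
Executing the operations on the heap gives a smooth map $x\mapsto x-v^I(x)$.
We call $v$ the \emph{update} of the program.
\end{definition}

\begin{lemma}\label{lem:express}
The update of a training program over a free signature is given by $n$ expressions that do not depend on $I$ and can be computed from the program.
Every $n$-tuple of expressions arises in this way.
\end{lemma}

This is the only property of reverse handlers that we need.

\section{Examples of Neural Networks}

Table~\ref{tab:examples} lists the phenomena that a classification must account for.

\begin{table}[t]
\caption{Training rules with uninterpreted layers, and their objectives.}
\label{tab:examples}
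\small
\begin{tabular}{@{}lll@{}}
\toprule
Example & Rule & Objective\\
\midrule
\S\ref{subsec:neuron} & STE in the last layer & A term and one integral\\
\ref{ex:ste} & STE in a hidden layer & Generically none\\
\ref{ex:stop} & One stopped target, $n\ge 2$ & Generically none\\
\ref{ex:stop} & Symmetric stopped targets & A term\\
\ref{ex:local} & Several local steps & Integrals of nested terms\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[STE in a hidden layer]\label{ex:ste}
For the network $x_2\sigma(x_1)$, the handler of \S\ref{subsec:neuron} gives
$v=(x_2\sigma(x_1)-b)\,(x_2,\sigma(x_1))$.
Here $\partial_1v_2-\partial_2v_1=(\sigma'(x_1)-1)(2x_2\sigma(x_1)-b)$, which is generically nonzero.
\end{example}

\begin{example}[stopped targets]\label{ex:stop}
A stop-gradient is an operation whose forward clause is the identity and whose backward clause is zero.
Let $f_1=f(x,a_1)$ and $f_2=f(x,a_2)$, and let $\gamma\ne0$.
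Stopping $f_2$ in the loss $(f_1-\gamma f_2)^2/2$ gives $v=(f_1-\gamma f_2)\nabla f_1$.
For $n\ge2$ this generically has no objective, by Corollary~\ref{cor:wide}.
Adding the same update with $f_1$ and $f_2$ exchanged gives the gradient of $f_1^2/2+f_2^2/2-\gamma f_1f_2$; compare \cite{Ollivier}.
\end{example}

\begin{example}[local steps, after \cite{CR}]\label{ex:local}
Let $z_i$ be fixed orthonormal vectors and $g(t)=t-\sigma'(t)$.
Taking $k$ unit gradient steps on $\sum_i\sigma(z_i\cdot x)$ has the same effect as one step on
$\sum_i\int_0^{z_i\cdot x}(t-g^{\circ k}(t))\,dt$.
\end{example}

\begin{example}[hidden scalars and constant denominators]\label{ex:hidden}
The update $\sigma(f(x)^2)\nabla f(x)$ has the objective $\int_0^{f(x)}\sigma(t^2)\,dt$, although $f(x)$ is not the argument of a call.
The update $(\nabla\phi)(ax)$, where $a$ is a scalar datum, has the objective $\phi(ax)/a$.
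Division by such constants is why \eqref{eq:main} is stated for generic interpretations.
\end{example}

\section{Algebraic Preliminaries}

A \emph{differential ring} is a commutative $\Q$-algebra $R$ with commuting derivations $D_1,\dots,D_n$.
We write $\Omega(R)$ for the one-forms $\sum_i\omega_i\,dx_i$ with $\omega_i\in R$, and $df=\sum_iD_if\,dx_i$.
The symbols $\wedge$ and $d\omega$ have their usual meanings, and $H^1(R)$ is the space of closed one-forms modulo $dR$.
The $k$-th unit multi-index is $1_k$.

We use three standard facts about fields of characteristic zero.
The first two are in \cite[Chapter~VIII, \S\S4--5]{Lang}, and the third is the Gordan--Noether theorem \cite[\S1.2]{Schinzel}.
\begin{itemize}
\item[(F1)] Let $K\subseteq E\subseteq L$, and let $\ud$ be the universal $K$-derivation of $L$. Then $f\in L$ is algebraic over $E$ if and only if $\ud f$ lies in the $L$-span of $\ud E$.
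\item[(F2)] If $E$ is algebraically closed in $E_1$, and $Y,Y_1$ are disjoint sets of indeterminates, then $E(Y)$ is algebraically closed in $E_1(Y,Y_1)$.
\item[(F3)] If $K\subseteq E\subseteq K(t_1,\dots,t_N)$ has transcendence degree one over $K$ and contains a nonconstant polynomial, then $E=K(u)$ for a polynomial $u$.
\end{itemize}

\section{Algebraic Semantics}\label{sec:semantics}

\subsection{Towers of Calls}

\begin{definition}[tower]
A \emph{tower} over a field $K$ of characteristic zero is a chain of polynomial rings
\[
  B_0=K[x_1,\dots,x_n],\qquad B_j=B_{j-1}[\,y^j_\alpha\mid\alpha\in\N^{m_j}\,]\quad(1\le j\le r),
\]
with tuples $p^j\in B_{j-1}^{m_j}\setminus K^{m_j}$.
We call $p^j$ the \emph{argument} of call $j$, and $|\alpha|$ the \emph{order} of $y^j_\alpha$.
Put $B=B_r$ and $L=\Frac B$.
The $K$-derivations $D_i$ extend $\partial/\partial x_i$ by
\begin{equation}\label{eq:chain}
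  D_i\,y^j_\alpha=\sum_k y^j_{\alpha+1_k}\,D_ip^j_k .
\end{equation}
\end{definition}

These derivations commute, by induction on $j$, because $[D_i,D_l]\,y^j_\alpha=\sum_k y^j_{\alpha+1_k}[D_i,D_l]\,p^j_k$.

\begin{definition}[normal forms]\label{def:normal}
Given finitely many expressions, convert their subexpressions into real polynomials from the inside out.
If the arguments of $\phi_\alpha$ have been converted into a tuple $p$, replace $\phi_\alpha(p)$ by an indeterminate $y^{(\phi,p)}_\alpha$.
The pair $(\phi,p)$ is a \emph{call}.
It is \emph{constant} if $p$ involves only indeterminates of constant calls.
Let $\Lambda$ be the real polynomial ring on all indeterminates, of all orders, of the constant calls.
The other calls, in order of creation, form a tower over $K=\Frac\Lambda$.
\end{definition}

Each $b\in\Lambda[x,y]$ is again an expression, and $(D_ib)^I=\partial_i(b^I)$ by the chain rule.
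The next lemma says that normal forms satisfy no accidental identities.

\begin{lemma}[faithfulness]\label{lem:faithful}
If $b\in\Lambda[x,y]$ is nonzero, then $\{(I,x)\mid b^I(x)\ne0\}$ is dense and open in $\Int\times\R^n$.
\end{lemma}

The ring $B$ has unique factorization.
For a prime $\pi$ of $B$, let $\nu_\pi$ be its valuation on $L$, and put $\nu_\pi(\omega)=\min_i\nu_\pi(\omega_i)$.

\begin{lemma}[poles]\label{lem:poles}
If $b\in B\setminus K$, then $b\nmid D_ib$ for some $i$; in particular $db\ne0$.
If $f\in L^\times$ and $\nu_\pi(f)\ne0$, then $\nu_\pi(df)=\nu_\pi(f)-1$.
\end{lemma}

\subsection{Variations}

\begin{definition}[wide and narrow]
Let $R$ be a differential ring and $p\in R^m$.
The tuple $p$ is \emph{wide} if some $2\times2$ minor of $(D_ip_k)$ is a unit.
It is \emph{narrow} if all these minors vanish and some entry is a unit.
On $R[\xi]=R[\xi_1,\dots,\xi_m]$ put
\[
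  \lambda_i=\sum_k\xi_kD_ip_k,\qquad \lambda=\sum_i\lambda_i\,dx_i,\qquad
  \tD_i=D_i+\lambda_i,\qquad \td=d+\lambda\wedge{},
\]
where $D_i$ and $d$ act on coefficients.
\end{definition}

Since $d\lambda=0$, we have $\td^2=0$.
Intuitively, $\xi^\alpha$ is the $\alpha$-th derivative at $p$ of a perturbation of the layer.
By Lemma~\ref{lem:poles}, every call of a tower is either wide or narrow over $L$.

\begin{lemma}[linear integration]\label{lem:linear}
Let $\theta$ be a one-form with coefficients in $R[\xi]$ such that $\td\theta=0$.
\begin{enumerate}
\item If $p$ is wide, then $\theta=\td s$ for some $s\in R[\xi]$. If moreover $\theta$ does not involve $\xi$, then $\theta=0$.
\item If $p$ is narrow, then $\theta=\td s+g\,dq$ for some $s,g\in R[\xi]$. Here $q$ is a component of $p$ with some $D_iq$ a unit, and each coefficient $g_\beta$ of $g$ satisfies $dg_\beta\wedge dq=0$.
\end{enumerate}
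\end{lemma}

\begin{definition}[variation]
For a tower, let $M_j=L[\xi_1,\dots,\xi_{m_j}]$ carry the operators $\tD_i$ of $p^j$, and let $M=\bigoplus_jM_j$.
Write $\psi^j_\alpha$ for $\xi^\alpha\in M_j$.
The \emph{variation} is the $K$-derivation $\delta=(\delta_j)_j\colon L\to M$ defined recursively by
\[
  \delta x_i=0,\qquad \delta y^j_\alpha=\psi^j_\alpha+\sum_k y^j_{\alpha+1_k}\,\delta p^j_k .
\]
\end{definition}

\begin{lemma}\label{lem:variation}
The following hold:
\begin{enumerate}
\item $\delta D_i=\tD_i\delta$.
\item If $f\in\Frac B_j$, then $\delta_if=0$ for $i>j$, and $\delta_jf=\sum_\alpha\xi^\alpha\,\partial f/\partial y^j_\alpha$ when $j\ge1$.
\item $\ud=(d,\delta)\colon L\to\Omega(L)\oplus M$ is the universal $K$-derivation.
\end{enumerate}
\end{lemma}

\section{Hidden Objectives}\label{sec:main}

\subsection{Ridges}
Fix a tower. We first describe the terms whose gradients are parallel to a given one.

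\begin{definition}[ridge]
For $q\in B\setminus K$, let $F=\{f\in L\mid df\wedge dq=0\}$.
The ring $Z=F\cap B$ is a \emph{ridge}.
Its \emph{level} $j_0$ is the least $j$ with $Z\cap B_j\ne K$.
We put $J=\{j\mid p^j\in Z^{m_j}\}$.
\end{definition}

Every element of $Z\setminus K$ defines the same $F$, so distinct ridges meet in $K$.
Every $j\in J$ is narrow and satisfies $j>j_0$.
Conversely, each narrow call belongs to the set $J$ of exactly one ridge.

\begin{theorem}[L\"uroth theorem for programs]\label{thm:luroth}
Every ridge $Z$ has an element $u\in B_{j_0}$ such that
\[
  Z\cap B_j=K[u]\,[\,y^i_\alpha\mid i\in J,\ i\le j\,]\qquad(j_0\le j\le r).
\]
Moreover $F=\Frac Z$, and $B$ is a free $Z$-module with a basis containing $1$.
\end{theorem}

We call $u$ a \emph{generator}; it is unique up to an affine change over $K$.
For $f\in F$, define $f'$ by $df=f'\,du$.
The argument of a call $j\in J$ lies in $Z\cap B_{j-1}$.
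By induction on $j$, therefore, every element of $Z$ is $h(u)$ for a one-variable expression $h$ with coefficients in $K$.
The same induction and \eqref{eq:chain} show that $Z'=\{z'\mid z\in Z\}$ is contained in $Z$.

\begin{lemma}[cancelling denominators]\label{lem:denominators}
Let $S\in L$ and $h\in F$, and suppose $dS+h\,du\in\Omega(B)$.
Then there is $z\in F$ with $S-z\in B$ and $h+z'\in Z$.
\end{lemma}

\subsection{Classification}

\begin{theorem}[closed one-forms]\label{thm:H1}
Choose a generator $u_Z$ for each ridge $Z$ of a tower. Then
\[
  \bigoplus_Z Z/Z'\longrightarrow H^1(B),\qquad (h_Z)_Z\longmapsto\Bigl[\sum_Z h_Z\,du_Z\Bigr]
\]
is an isomorphism of $K$-vector spaces.
\end{theorem}

A ridge with $J=\emptyset$ is $K[u]$ and contributes nothing.
Injectivity says that integrals along different ridges never cancel: their sum is a term only if each one is.
Integrals are sometimes necessary.
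In the tower with the single call $\sigma(x_1)$, the form $\sigma(x_1)\,dx_1$ is not exact, because $D_1$ raises the highest order.
Further calls do not help, since setting their indeterminates to zero commutes with $d$.

For updates without an objective we use the following elementary fact.

\begin{lemma}\label{lem:cycle}
If a smooth vector field $v$ on $\R^n$ is not a gradient, then there is a polynomial $W$, tending to $+\infty$ at infinity, such that $\dot x=-v(x)-\nabla W(x)$ has a nonconstant attracting periodic orbit.
\end{lemma}

If $v$ is a gradient, no such $W$ exists, since the regularized objective strictly decreases along nonconstant orbits.

\begin{theorem}[Liouville theorem for reverse handlers]\label{thm:main}
Let $v$ be the update of a training program over a free signature. Exactly one of the following holds.
\begin{enumerate}
\item[(A)] For every $I$, the field $v^I$ is a gradient.
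There are a closed expression $c$, generically nonzero, and expressions $S(x)$, $u_k(x)$, $h_k(t)$ with coefficients in $\Lambda[1/c]$, such that
\[
  v^I=\nabla\Bigl(S^I+\sum_{k=1}^s\int_0^{u_k^I}h_k^I(t)\,dt\Bigr)
  \quad\text{on $\R^n$ whenever $c^I\ne0$.}
\]
The expressions $S$, $u_k$ and $h_k(u_k)$ use only the calls of $v$, and $s$ is at most the number of narrow calls.
If $v$ has no constant calls, one can take $c=1$.
\item[(B)] For generic $I$, the field $v^I$ is not a gradient, and there is a polynomial $W$ as in Lemma~\ref{lem:cycle}, depending on $I$.
\end{enumerate}
If the program has rational coefficients, one can decide which case holds and, in case \textup{(A)}, compute $c$, $S$, $u_k$ and $h_k$.
\end{theorem}

In particular, (A) holds as soon as $v^I$ is a gradient for all small perturbations of one interpretation.
If in addition every nonconstant call is wide, the objective needs no integrals.

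\subsection{Rules That Omit Derivatives}\label{subsec:cor}

The first consequence concerns networks that are meant to be gradient fields by their architecture alone.

\begin{corollary}\label{cor:free}
Suppose that $v$ is given by expressions in which every $\phi_\alpha$ has $\alpha=0$, and that \textup{(A)} holds.
Then $S$ and the $u_k$ can be chosen in $K[x]$.
\end{corollary}

Thus $v=\nabla S+\sum_kh_k(u_k)\nabla u_k$ with polynomial $S$ and $u_k$.
Whatever its depth, gates and skip connections, such a network is a polynomial gradient plus a sum of scalar subnetworks with tied input and output weights.

For the second consequence, say that an indeterminate \emph{occurs} in $b\in B$ if it appears in $b$, or occurs in the argument of a call that has an indeterminate appearing in $b$.

\begin{corollary}\label{cor:wide}
Suppose that call $j$ is wide, that $y^j_0$ occurs in the normal form of $v$, and that no $y^j_\alpha$ with $\alpha\ne0$ does.
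Then \textup{(B)} holds.
\end{corollary}

Intuitively, an update that uses the value of a wide call but never differentiates that call generically has no objective, however the other backward clauses are programmed.

\subsection{Fixed Primitives}

We now allow expressions to contain arbitrary fixed smooth maps with open domains, in addition to the free symbols.
Examples are $\exp$, division, and rounding or max-pooling away from ties, as in the model $\mathbf{PSmooth}$ of \cite{SHHK}.
The proof of Lemma~\ref{lem:express} still applies wherever the program is defined.

\begin{theorem}[local form]\label{thm:local}
Let $v$ be a tuple of such expressions.
Let $\mathcal U\subseteq\Int\times\R^n$ be an open set on which $v$ is defined and has a symmetric Jacobian in $x$.
Then every point of a dense open subset of $\mathcal U$ has a neighbourhood on which
\[
  v^I=\nabla S^I+\sum_j g_j^I\,\nabla q_j^I,\qquad dq_j^I\ne0,\qquad dg_j^I\wedge dq_j^I=0 .
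\]
Here $j$ ranges over the calls whose argument has rank one there, and $q_j$ is a component of that argument.
The functions $S$ and $g_j$ are smooth functions, independent of $I$, of $x$ and finitely many derivatives of the free symbols at the calls of $v$.
\end{theorem}

Locally $g_j^I$ is a function of $q_j^I$, so the objective again has the shape \eqref{eq:main}.
This is weaker than Theorem~\ref{thm:main}: $S$ may need new fixed primitives, and we do not claim that the integrands are one-variable expressions.

\section{Related Work}

Reverse handlers are due to Sanada et al.\ \cite{SHHK}, who build on the differentiable language of Abadi and Plotkin \cite{AP}.
They check that one handler performs gradient descent, and they implement STE.
They do not ask which other handled programs have objectives.

The absence of an objective has been established for particular rules by Barnard \cite{Barnard}, Gygax and Zenke \cite{GZ}, Ponce et al.\ \cite{PTHA}, and Shen et al.\ \cite{Shen}.
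Explicit hidden objectives appear in \cite{AHW,Ollivier,CR}, and Charles and Rush \cite{CR} also exhibit cycling of federated averaging.
These works treat specific model classes or data distributions, so they are not special cases of our theorem.
In contrast, we quantify over all programs of a language and show that no form other than \eqref{eq:main} is possible uniformly in the layers.
Saremi \cite{Saremi} showed that a deep feedforward network with a symmetric Jacobian is severely constrained.
Corollary~\ref{cor:free} gives a classification for arbitrary architectures with uninterpreted activations.

Our removal of a single call adapts the highest-order and homotopy arguments of the variational complex \cite[\S5.4]{Olver}.
A complex for functions evaluated at lattice shifts was developed by Hydon and Mansfield \cite{HM}.
We know of no earlier treatment of nested, computed arguments, and Theorems~\ref{thm:luroth} and~\ref{thm:H1} appear to be new.

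In symbolic integration, Liouville's theorem \cite{Rosenlicht} and its extension to one-forms by Chen, Cox and Wang \cite{CCW} describe a primitive that is assumed to be elementary.
We make no assumption on the primitive.
The closest statement is that of Combot \cite{Combot}, who, assuming Schanuel's conjecture, integrates closed transcendental hyperexponential one-forms with the help of a function of one variable.
Lemma~\ref{lem:denominators} uses a local version of Hermite reduction \cite{Bronstein}.

\section{Conclusion and Future Work}

We classified the Euclidean objectives that programs with reverse handlers can have uniformly in their uninterpreted layers (Theorem~\ref{thm:main}).
With polynomial arithmetic they are, generically, terms extended by scalar antiderivatives, and Theorem~\ref{thm:H1} says exactly which antiderivatives are needed.

We do not classify objectives that exist only because a particular activation satisfies special identities.
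Nor does case (B) exclude convergence without the regularizer, or descent with respect to another metric.
Our algorithm comes with no complexity bound.
These questions, and the extension to recursive and implicit layers, remain to be studied.

\appendix

\section{Proofs for Section~\ref{sec:syntax} (Syntax)}

\begin{proof}[Proof of Lemma~\ref{lem:express}]
Call a family $(f^I)_I$ of smooth maps \emph{expressible} if its components are given by fixed expressions.
Expressions are closed under substitution and partial differentiation.
Hence expressible families are closed under composition, tupling, addition and the reverse derivative $\mathsf R$, and every term denotes one.

The denotation of a command is represented by a formal composite built from $\mathrm{arr}(f)$, operations and $\mathrm{first}$ \cite[\S7]{SHHK}.
By induction on typing derivations, it has a representative whose shape is independent of $I$ and whose maps $f$ are expressible.
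The only case that is not immediate is a reverse handler.
Its homomorphism starts from the return clause and recurses over the representative of the handled command.
A pure map $f$ contributes $f$, $\mathsf R[f]$ and structural maps.
An operation contributes its two clauses and structural maps.
The induction hypothesis covers the clauses and the handled command.
Finally, $\op{Get}$ and $\op{Put}$ act on the heap by projections.
All these steps are effective.

Conversely, any tuple $v$ is the update of $\mathtt{let}\ x\Leftarrow\op{Get}[\ell]()\ \mathtt{in}\ \op{Put}[\ell](x-v(x))$.
\end{proof}

\section{Proofs for Section~\ref{sec:semantics} (Algebraic Semantics)}

Fix symbols $\phi^1,\dots,\phi^r$ and an order $N$.
Let each $p^j$ be a continuous function of $x$ and $(\eta^i_\alpha)_{i<j,\,|\alpha|\le N}$, with open domain.
The \emph{run} of $(I,x)$ is the point $(x,\eta)$ defined recursively by $\eta^j_\alpha=\partial^\alpha I(\phi^j)(p^j(x,\eta))$.

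\begin{lemma}\label{lem:jets}
Suppose that, in the run $(x_0,\eta_0)$ of $(I_0,x_0)$, distinct indices with the same symbol have distinct arguments.
Then the runs of any neighbourhood of $(I_0,x_0)$ fill a neighbourhood of $(x_0,\eta_0)$.
\end{lemma}

\begin{proof}
Choose bump functions $\chi_j$ equal to $1$ near $p^j(x_0,\eta_0)$, with disjoint supports for equal symbols.
Given $(x,\eta)$ near $(x_0,\eta_0)$, put $a_j=p^j(x,\eta)$ and
\[
  I(\phi)(z)=I_0(\phi)(z)+\sum_{j:\,\phi^j=\phi}\chi_j(z)\sum_{|\alpha|\le N}
  \bigl(\eta^j_\alpha-\partial^\alpha I_0(\phi)(a_j)\bigr)\frac{(z-a_j)^\alpha}{\alpha!}.
\]
By induction on $j$, the run of $(I,x)$ is $(x,\eta)$.
Moreover $I\to I_0$ as $(x,\eta)\to(x_0,\eta_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:faithful}]
The set is open by continuity of evaluation.
For density, induct on the number of calls, constant or not.
With no calls, $b$ is a nonzero polynomial in $x$.
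In general, the arguments of two distinct calls of one symbol differ by a nonzero tuple of polynomials that does not involve the last call.
By induction, the hypothesis of Lemma~\ref{lem:jets} holds on a dense open set.
Near each point of this set the runs fill an open set, on which the nonzero polynomial $b$ cannot vanish identically.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poles}]
Induct on the least $j$ with $b\in B_j$.
If $j=0$, some $D_ib$ is nonzero and has lower degree than $b$.
If $j>0$, the induction hypothesis gives $i$ with $D_ip^j\ne0$.
Let $N$ be the highest order of a $y^j_\alpha$ in $b$.
By \eqref{eq:chain}, for $|\beta|=N+1$ the coefficient of $y^j_\beta$ in $D_ib$ is the coefficient of $\xi^\beta$ in
\begin{equation}\label{eq:symbol}
  \Bigl(\sum_{|\alpha|=N}\xi^\alpha\,\frac{\partial b}{\partial y^j_\alpha}\Bigr)\Bigl(\sum_k\xi_k\,D_ip^j_k\Bigr)\ne0 .
\end{equation}
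If $b$ divided $D_ib$, it would divide each of these coefficients, since it contains no such $y^j_\beta$.
This is impossible, because they have lower total degree in $y^j$ than $b$.

It follows that $\nu_\pi(d\pi)=0$ for every prime $\pi$.
If $f=\pi^kg$ with $k\ne0$ and $\nu_\pi(g)=0$, then $df=k\pi^{k-1}g\,d\pi+\pi^kdg$ has valuation $k-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(1) After renumbering, $\lambda_1,\lambda_2,\xi_3,\dots,\xi_m$ is a system of polynomial variables for $R[\xi]$.
Let $\bar\theta$ be the part of $\theta$ of highest degree $N$ in $\xi$.
The part of $\td\theta=0$ of degree $N+1$ is $\lambda\wedge\bar\theta=0$.
From $\lambda_1\bar\theta_2=\lambda_2\bar\theta_1$ we get $\bar\theta_1=\lambda_1s$, where $s$ is homogeneous of degree $N-1$, and $s=0$ if $N=0$.
From $\lambda_1\bar\theta_i=\lambda_i\bar\theta_1$ we then get $\bar\theta=s\lambda$.
If $N=0$, this says $\theta=0$.
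Otherwise $\theta-\td s$ is $\td$-closed of lower degree, and we conclude by induction.

(2) After renumbering, $q=p_1$ and $D_1q$ is a unit.
The operator $\tD_1$ raises the degree in $\xi_1$ of a nonzero polynomial by exactly one, and multiplies its leading coefficient by $D_1q$.
By division, there is $s$ such that $\theta_1-\tD_1s$ does not involve $\xi_1$.
Put $g=(\theta_1-\tD_1s)/D_1q$ and $\zeta=\theta-\td s-g\,dq$, so that $\zeta_1=0$.
Since $\lambda\wedge dq=0$, we have $\td\zeta=-dg\wedge dq$, which does not involve $\xi_1$.
The $(1,i)$ component of $\td\zeta$ is $\tD_1\zeta_i$, so $\zeta_i=0$ for all $i$.
Hence $\zeta=0$ and $dg\wedge dq=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variation}]
(1) The map $E=\delta D_i-\tD_i\delta$ is a $K$-derivation $L\to M$ that kills $x$.
Expanding the definitions gives $Ey^j_\alpha=\sum_ky^j_{\alpha+1_k}Ep^j_k$.
Hence $E=0$ by induction on $j$.

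(2) This follows by induction from $p^j\in B_{j-1}^{m_j}$.

(3) We have $\ud x_i=dx_i$ and
\begin{equation}\label{eq:contact}
  \ud y^j_\alpha=\psi^j_\alpha+\sum_ky^j_{\alpha+1_k}\,\ud p^j_k .
\end{equation}
The sum involves only the $dx_i$ and the $\psi^l_\beta$ with $l<j$.
Thus $\ud$ sends the indeterminates of $B$ to a basis of $\Omega(L)\oplus M$.
\end{proof}

\section{Proofs for Section~\ref{sec:main} (Hidden Objectives)}

\begin{proof}[Proof of Theorem~\ref{thm:luroth}]
The set $F$ is a field.
Differentiating a minimal polynomial shows that it is algebraically closed in $L$.
By \eqref{eq:chain}, it contains $Y=\{y^j_\alpha\mid j\in J\}$.

\textbf{Step 1: variations along a ridge.}
Let $q\in Z\setminus K$.
For $f\in F$, define $\dot f$ by $df=\dot f\,dq$.
Applying $d$ shows that $\dot f\in F$.
We claim that
\begin{equation}\label{eq:star}
  \delta_jf=\dot f\,\delta_jq\qquad(f\in F,\ j\notin J).
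\end{equation}
Put $w=\delta_jf-\dot f\,\delta_jq$.
Applying $\delta_j$ to $df=\dot f\,dq$ gives $\td\delta_jf=(\delta_j\dot f)\,dq+\dot f\,\td\delta_jq$.
Hence $\td w=(\delta_j\dot f-\ddot f\,\delta_jq)\,dq$, and so $\td w\wedge dq=0$.
If $w\ne0$, the part of this equation of highest degree in $\xi$ gives $\lambda\wedge dq=0$.
This says that $j\in J$, which proves the claim.

Now choose $q\in B_{j_0}$.
By \eqref{eq:star} and Lemma~\ref{lem:variation}(2), for $j\ge j_0$ and $f\in F\cap\Frac B_j$,
\begin{equation}\label{eq:span}
  \ud f-\dot f\,\ud q\in\operatorname{span}_L\{\psi^i_\alpha\mid i\in J,\ i\le j\}.
\end{equation}

\textbf{Step 2: the generator.}
For $j=j_0$, the span in \eqref{eq:span} is zero.
By (F1), the field $F_0=F\cap\Frac B_{j_0}$ is algebraic over $K(q)$.
By (F2), it involves only the finitely many indeterminates of $q$.
By (F3), $F_0=K(u)$ for a polynomial $u\in B_{j_0}$.
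Put $A=K[u][Y]\subseteq Z$ and $E=\Frac A$.
Since $F_0$ is algebraically closed in $\Frac B_{j_0}$, (F2) shows that $E$ is algebraically closed in $L$.

\textbf{Step 3: $F=E$.}
We show $F\cap\Frac B_j\subseteq E$ by induction on $j\ge j_0$, starting from Step~2.
For $i\in J$ with $i\le j$, the components of $p^i$ lie in $F\cap B_{j-1}$, and hence in $E$.
By \eqref{eq:contact}, $\psi^i_\alpha$ lies in the span of $\ud E$.
By \eqref{eq:span}, so does $\ud f$ for each $f\in F\cap\Frac B_j$.
Thus $f$ is algebraic over $E$, and so $f\in E$.

\textbf{Step 4: freeness.}
Let $X$ be the set of indeterminates of $u$, which is disjoint from $Y$.
Fix a monomial order on $K[X]$, and let $\mu$ be the leading monomial of $u$.
Let $m$ range over the monomials in $X$ not divisible by $\mu$.
The leading monomials of the products $u^km$ enumerate all monomials in $X$ exactly once.
So these $m$ form a basis of $K[X]$ over $K[u]$.
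Multiplying them by the monomials in the indeterminates outside $X\cup Y$ gives a basis of $B$ over $A$ that contains $1$.

Let $\pr\colon B\to A$ be the coordinate of $1$.
If $b\in B\cap E$, write $ab=a_1$ with $a,a_1\in A$ and $a\ne0$.
Then $a\pr(b)=a_1$, so $b=\pr(b)\in A$.
Hence $Z=A$.
The formula for $Z\cap B_j$ follows by setting the indeterminates of later calls to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denominators}]
Put $\omega=dS+h\,du$.
The ring $Z$ is a polynomial ring over $K$, so it has unique factorization.
Let $C=\{b/a\mid b\in B,\ a\in Z\setminus\{0\}\}$.
The projection $\pr$ extends to an $F$-linear map $C\to F$ that fixes $F$.

Suppose that a prime $\pi$ of $B$ divides no nonzero element of $Z$.
Then $\nu_\pi(dS)=\nu_\pi(\omega-h\,du)\ge0$, so $\nu_\pi(S)\ge0$ by Lemma~\ref{lem:poles}.
Hence $S\in C$.
Put $z=\pr(S)$.
Since $S-z\in C$, its only possible poles are primes $\pi$ of $B$ that divide some prime $\kappa$ of $Z$.

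Fix $\kappa$, and let $O=Z_{(\kappa)}$.
We first note that
\begin{equation}\label{eq:coprime}
  \nu_\pi(a)=0\qquad\text{if $\pi\mid\kappa$ and $a\in Z\setminus\kappa Z$.}
\end{equation}
Otherwise $a\cdot(\kappa/\pi)\in\kappa B$.
Comparing coordinates in a $Z$-basis of $B$ would then give $\kappa/\pi\in\kappa B$, which is absurd.

Since $d\kappa=\kappa'du$, Lemma~\ref{lem:poles} shows that $\kappa'$ is a unit of $O$.
For $a\in O$ and $k\ge1$,
\[
  \frac{a}{\kappa^{k+1}}+\Bigl(\frac{a}{k\kappa'\kappa^k}\Bigr)'\in\kappa^{-k}O .
\]
Repeating this step gives $z_\kappa\in F$ and $a\in O$ with $h+z_\kappa'=a\kappa'/\kappa$.
Thus $d(S-z_\kappa)=\omega-a\,d\kappa/\kappa$.
By \eqref{eq:coprime}, this form has valuation at least $-1$ at every $\pi\mid\kappa$.
By Lemma~\ref{lem:poles}, $S-z_\kappa$ has no pole at any such $\pi$.

Write $S-z_\kappa=b/(e\kappa^t)$ with $b\in B$ and $e\in Z\setminus\kappa Z$.
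The absence of these poles implies $\kappa^t\mid b$, so we may take $t=0$.
Applying $\mathrm{id}-\pr$ gives $S-z=(b-\pr(b))/e$.
By \eqref{eq:coprime}, this has no pole at any $\pi\mid\kappa$.
As $\kappa$ was arbitrary, $S-z\in B$.

It follows that $(h+z')\,du\in\Omega(B)$.
If $h+z'$ had a pole at a prime $\kappa$ of $Z$, this form would be $a\,d\kappa/\kappa^k$ with $a$ a unit of $O$ and $k\ge1$.
Its valuation at a prime $\pi\mid\kappa$ would be $(1-k)\nu_\pi(\kappa)-1<0$.
Therefore $h+z'\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H1}]
The map is well defined, because $h\,du$ is closed and $z'du=dz$.
We induct on $r$.
For $r=0$ both sides vanish: each ridge is $K[u]$, and closed polynomial forms are exact.
Let $r>0$, $y=y^r$ and $p=p^r$.
Each ridge of $B_{r-1}$ extends to a unique ridge of $B$, with the same generators.
The derivations $D_i$ preserve total degree in $y$.

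\textbf{Surjectivity.}
It suffices to treat a closed form $\omega$ that is homogeneous of degree $k$ in $y$.
The case $k=0$ is the induction hypothesis.
For $k\ge1$, put $\theta=\delta_r\omega=\sum_\alpha\xi^\alpha\,\partial\omega/\partial y_\alpha$.
Then $\td\theta=0$ by Lemma~\ref{lem:variation}.
Let $\varepsilon\colon L[\xi]\to L$ be the $L$-linear map with $\varepsilon(\xi^\alpha)=y_\alpha$.
By \eqref{eq:chain}, $\varepsilon\tD_i=D_i\varepsilon$.
By Euler's identity, $\varepsilon\theta=k\omega$.

If $p$ is wide, Lemma~\ref{lem:linear} gives $\omega=dS$ with $S=\varepsilon(s)/k\in L$.
By Lemma~\ref{lem:poles}, $S$ has no poles, so $S\in B$.

If $p$ is narrow, let $Z$ be its ridge and $u$ the chosen generator.
Lemma~\ref{lem:linear} gives $\omega=dS+h\,du$ with $S\in L$ and $h=\varepsilon(g)\,q'/k$.
All $g_\beta$ and $y_\beta$ lie in $F$, so $h\in F$.
By Lemma~\ref{lem:denominators}, we may take $S\in B$ and $h\in Z$.

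\textbf{Injectivity.}
Suppose $\sum_Zh_Z\,du_Z=dS$ with $S\in B$.
A ridge of level $r$ equals $K[u_Z]$ and has $Z'=Z$, so its summand can be absorbed into $dS$.
The other ridges restrict to distinct ridges of $B_{r-1}$.
By Theorem~\ref{thm:luroth}, all of them lie in $B_{r-1}$, except possibly one ridge $Z_1$ that contains the components of $p$.
Write ${}^+$ for the part of positive degree in $y$.
If $Z_1$ exists, then $h_{Z_1}^+\,du_{Z_1}=dS^+$.
Hence $S^+\in Z_1$ and $h_{Z_1}^+\in Z_1'$.
The part of degree zero is a relation in $B_{r-1}$, to which the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The Jacobian of $v$ is not symmetric at some point.
By Green's theorem, some circle $\Gamma$ parallel to a coordinate plane has nonzero circulation.
Let $\tau$ be its unit tangent, and let $-a\ne0$ be the mean of $v\cdot\tau$ on $\Gamma$.
Near $\Gamma$, use arclength $s$ and orthonormal normal coordinates $z\in\R^{n-1}$, consisting of the radial offset and the other Cartesian coordinates.

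The field $g=-v-a\tau$ along $\Gamma$ has zero circulation.
So, with $g^\perp$ its normal part,
\[
  W_0(s,z)=\int_0^s g\cdot\tau+g^\perp(s)\cdot z+\tfrac{\mu}{2}|z|^2
\]
is well defined near $\Gamma$.
The field $-v-\nabla W_0$ equals $a\tau$ on $\Gamma$, so $\Gamma$ is a periodic orbit.
Its normal linearization is $\dot z=(T(s)-\mu)z$, with $T$ independent of $\mu$.
For $\mu>\max_s\|T(s)\|$, all eigenvalues of the linearized return map lie inside the unit disc.

Such an attracting orbit persists under $C^1$-small perturbations \cite[Chapter~16]{HS}.
Approximate $W_0$ in $C^2$ near $\Gamma$ by a polynomial.
Then add $\epsilon|x|^{2k}$, where $2k$ exceeds the degree of that polynomial and $\epsilon>0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:express} and Definition~\ref{def:normal}, and put $\omega=\sum_iv_i\,dx_i$.
If $d\omega\ne0$, Lemma~\ref{lem:faithful} shows that $(d\omega)^I\ne0$ for generic $I$.
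Then (B) follows from Lemma~\ref{lem:cycle}.

If $d\omega=0$, every $v^I$ has a symmetric Jacobian on $\R^n$, and so is a gradient.
By Theorems~\ref{thm:luroth} and~\ref{thm:H1},
\[
  \omega=dS+\sum_kh_k(u_k)\,du_k
\]
in the tower of $v$, with at most one summand for each ridge that has $J\ne\emptyset$.
The expressions $S$, $u_k$ and $h_k$ contain finitely many coefficients from $K$.
Let $c\in\Lambda\setminus\{0\}$ be a common denominator.
It is generically nonzero by Lemma~\ref{lem:faithful}, and we can take $c=1$ if $\Lambda=\R$.
When $c^I\ne0$, evaluation is a homomorphism $\Lambda[1/c][x,y]\to C^\infty(\R^n)$ that commutes with differentiation.
By induction on $h_k$, it sends $h_k(u_k)$ to $h_k^I\circ u_k^I$.
This proves (A).

For rational coefficients, carry out Definition~\ref{def:normal} over $\Q$.
Then $d\omega=0$ is a decidable polynomial identity.
If it holds, enumerate all candidates $(S,(u_k,h_k)_k)$ over the computable field $K$.
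Discard a candidate if some $h_k(u_k)$ needs a call outside the tower, and otherwise test the displayed identity.
The search terminates, because Theorems~\ref{thm:luroth} and~\ref{thm:H1} hold over $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The form $\omega$ and all arguments $p^j$ have coefficients in $K[x,y^1_0,\dots,y^r_0]$.
For $b$ in this ring, no $\delta_jb$ involves $\xi$.
As in Theorem~\ref{thm:H1}, we induct on $r$, and may assume that $\omega\ne0$ is homogeneous of degree $k\ge1$ in $y^r_0$.

Then $\delta_r\omega=k\omega/y^r_0$, and the part of $\td\delta_r\omega=0$ of degree one gives $\lambda\wedge\omega=0$.
So call $r$ is narrow, and $\omega=h\,du$ for a generator $u$ of its ridge and some $h\in L$.
Closedness gives $h\in F$.
Lemma~\ref{lem:denominators} with $S=0$ gives $z\in Z$ with $h+z'\in Z$, so $h\in Z$.

Suppose that the level $j_0$ is positive.
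Then $\delta_{j_0}u\ne0$ and $j_0\notin J$.
By \eqref{eq:star},
\[
  \delta_{j_0}\omega=h'\,(\delta_{j_0}u)\,du+h\,\td\delta_{j_0}u=\td(h\,\delta_{j_0}u).
\]
The right side has positive degree in $\xi$, a contradiction.
Hence $u\in K[x]$.
The only exact summand comes from the case $r=0$, so $S\in K[x]$ as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wide}]
Suppose $d\omega=0$.
By the recursive definition of $\delta$, the form $\delta_j\omega$ does not involve $\xi$.
So it vanishes, by Lemma~\ref{lem:linear}(1).
Let $\Delta b$ be the coefficient of $\psi^j_0$ in $\delta b$.
Then $\Delta$ is a derivation that preserves each $B_i$.
It suffices to show that $\Delta b=0$ implies that $y^j_0$ does not occur in $b$.
We induct on the least index $l$ with $b\in B_l$.

Suppose that some call $i$ appearing in $b$ has $\Delta p^i\ne0$, and take the largest such $i$.
Let $N$ be the highest order of a $y^i_\alpha$ in $b$.
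The coefficients in $\Delta b$ of the $y^i_\beta$ of order $N+1$ are given by \eqref{eq:symbol}, with call $i$ in place of call $j$ and $\Delta$ as the derivation.
They are not all zero, which contradicts $\Delta b=0$.

Thus $\Delta p^i=0$ for every call $i$ appearing in $b$.
By induction, $y^j_0$ occurs in none of these arguments.
Moreover $0=\Delta b=\partial b/\partial y^j_0$, so $y^j_0$ does not appear in $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
List the occurrences $(\phi^j,p^j)$ of free symbols in evaluation order.
Consider the closed subsets of $\mathcal U$ on which two occurrences of one symbol have equal arguments.
Consider also those on which an argument has rank at most $0$, or at most $1$.
The complement of the boundaries of these finitely many sets is dense and open.
Fix a point $(I_0,x_0)$ of it.

\textbf{Coordinates.}
Near this point, two occurrences of a symbol have arguments that are either always equal or always distinct.
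Merge each occurrence into the first one equal to it.
Use the variables
\[
  y^j_\alpha=\partial^\alpha\bigl(I(\phi^j)-I_0(\phi^j)\bigr)(p^j).
\]
They differ from the derivatives of $I(\phi^j)$ at $p^j$ by a smooth triangular change of coordinates.
Let $R$ be the ring of germs at $(x_0,0)$ of smooth functions of $x$ and finitely many $y^j_\alpha$, with $D_i$ given by \eqref{eq:chain}.

By Lemma~\ref{lem:jets}, a germ that vanishes on all nearby runs is zero.
Hence the $D_i$ commute, and $\omega=\sum_iv_i\,dx_i$ is closed.
Also, each $p^j$ is wide, narrow, or satisfies $dp^j=0$.
Variables of calls of the last kind are killed by every $D_i$; we call them \emph{parameters}.
Let $R_j$ consist of the germs in $x$, the parameters, and the $y^i_\alpha$ with $i\le j$.
We decompose the closed forms in $\Omega(R_j)$ by induction on $j$.

\textbf{Base case.}
On $R_0$ we have $D_i=\partial/\partial x_i$, and the Poincar\'e lemma with parameters applies.

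\textbf{Induction step.}
If $dp^j=0$, then $R_j=R_{j-1}$.
Otherwise put $y=y^j$ and $p=p^j$.
On $R_j$,
\[
  [\partial/\partial y_\alpha,D_i]=\sum_{k:\,\alpha_k>0}D_ip_k\;\partial/\partial y_{\alpha-1_k}.
\]
So $\theta=\sum_\alpha\xi^\alpha\,\partial\omega/\partial y_\alpha$ satisfies $\td\theta=0$.
Apply Lemma~\ref{lem:linear} over $R_j$, and replace each $\xi^\alpha$ by $y_\alpha$.
This gives
\[
  \sum_\alpha y_\alpha\frac{\partial\omega}{\partial y_\alpha}=ds+g\,dq,\qquad dg\wedge dq=0,
\]
where $s$ and $g$ vanish at $y=0$, and the last summand is absent if $p$ is wide.

The substitution $y\mapsto ty$ commutes with $D_i$ and fixes $q$.
For a germ $f$ vanishing at $y=0$, the germ $Hf=\int_0^1f(\dots,ty)\,dt/t$ is smooth, and $HD_if=D_iHf$.
Applying $H$ gives
\[
  \omega-\omega|_{y=0}=d(Hs)+(Hg)\,dq,\qquad d(Hg)\wedge dq=0 .
\]
The form $\omega|_{y=0}$ is closed and lies in $\Omega(R_{j-1})$, which completes the induction.
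\end{proof}

\end{document}
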